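# Stochastic Nesterov's Method Accelerates at Every Noise Level, if the Momentum May Be Negative

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the stochastic Nesterov accelerated proximal gradient method (SNAG) with one sample per step and a constant step size. Under strong growth with constant $\rho$, it is known to accelerate when $\rho<2$. We show that it accelerates for every $\rho$ once momentum coefficients may be negative. For smooth problems with condition number $\kappa$, a schedule of period three needs $O(\rho\sqrt\kappa\log(1/\varepsilon))$ steps. A longer period keeps the factor $\sqrt\kappa$ for composite problems. The negative signs are necessary. For $\rho>2$ and any fixed step size, every nonnegative schedule, however large or irregular, needs $\kappa^{2/3-o(1)}$ steps.

**2020 Mathematics Subject Classification:** Primary 90C25, 90C15; Secondary 90C60. **Keywords:** negative momentum, interpolation, strong growth, lower bound.

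## 1 Introduction

The draft [1] asks whether SNAG has an accelerated linear rate under interpolation, and doubts that it does. Its analysis admits a *relaxed momentum sequence*, an arbitrary sequence in $(\mu/L,1)$. The resulting extrapolation coefficients can oscillate and can be far larger than one, but they are never negative.

Is that sign restriction what prevents acceleration? **We prove that it is.** With signed coefficients, SNAG accelerates at every noise level (Theorems 3.1 and 3.2). With nonnegative coefficients and $\rho>2$, it misses the accelerated rate by a power of $\kappa$ (Theorem 4.1). Three is the shortest period that works (Corollary 4.6).

The closest result is by Gupta, Siegel and Wojtowytsch [2]. For smooth problems they show that SNAG accelerates when $\rho<2$. For larger $\rho$, both [2] and [3] obtain $O(\rho\sqrt\kappa\log(1/\varepsilon))$ by changing the algorithm so that it has a second step size. Theorem 3.1 reaches that order with the original recursion. The negative results in [4, 5, 6] concern constant parameters. Constant negative momentum is discussed in [6] as a way to reduce variance. The "negative momentum" of Katyusha [7] is a different device, which uses a snapshot and full gradients.

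Lower bounds against arbitrary schedules were recently proved for gradient descent [8, 9, 10] and the heavy-ball method [11]. We borrow the chain of one-sided Huber functions from [9], which [11] adapted to momentum. Those arguments use exact gradients, under which SNAG does accelerate. The main additional step here is to show that noise limits how long momentum can be kept (Lemma 4.5).

## 2 Preparations

In longer proofs, intermediate results are labelled (a), (b), …, stated first and proved last. We write $\log^+=\max(\log,0)$.

### 2.1 Definitions

**Assumption 2.1.** *$F=f+g$ on a Euclidean space, where $f$ is $L$-smooth and $\mu$-strongly convex with $\mu>0$, and $g$ is proper, closed and convex.*

Write $\kappa=L/\mu$, let $x^*$ be the minimizer, and put $F^*=F(x^*)$. Define
$$T_\gamma y=\operatorname{prox}_{\gamma g}(y-\gamma\nabla f(y)),\qquad G(y)=L(y-T_{1/L}y).$$
We use two standard facts: $G$ is $2L$-Lipschitz, and $F(T_{1/L}y)\le F(y)-\|G(y)\|^2/(2L)$.

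**Definition 2.2** (SNAG). *Fix a step $\gamma>0$ and a deterministic real sequence $(\beta_k)_{k\ge1}$, called the schedule. From $x_{-1}=x_0\in\operatorname{dom}g$, set*
$$y_k=x_{k-1}+\beta_k(x_{k-1}-x_{k-2}),\qquad x_k=\widetilde Ty_k:=\operatorname{prox}_{\gamma g}\big(y_k-\gamma(\nabla f(y_k)+w_k)\big).$$

**Assumption 2.3** (relative noise). *Conditionally on the past, $\mathbb Ew_k=0$ and $\mathbb E\|w_k\|^2\le\sigma^2\|G(y_k)\|^2$. We put $\rho=1+\sigma^2$.*

For $g=0$ this is strong growth with constant $\rho$. The noise vanishes at $x^*$, so interpolation holds. The law of $w_k$ may depend on the past. Both assumptions are in force throughout.

**Remark 2.4.** Eliminating $v_k$ from [1, Definition 3.4] gives Definition 2.2 with $\gamma=1/L$ and
$$\beta_k=\frac{(L\alpha_k-\mu)(1-\alpha_{k-1})}{(L-\mu)\alpha_{k-1}}.$$
Hence every relaxed momentum sequence $(\alpha_k)$ yields a nonnegative schedule.

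### 2.2 Inequalities for stochastic proximal steps

**Lemma 2.5** (one step). *Let $\gamma\le1/(10\rho L)$. Fix $y$ and $z\in\operatorname{dom}g$, and let $x=\widetilde Ty$. Then*
$$\mathbb E\Big[F(x)+\frac{\|x-z\|^2}{2\gamma}\Big]\le F(z)+\frac{1-\gamma\mu}{2\gamma}\|y-z\|^2+2\gamma\rho\,\mathbb E\|G(x)\|^2.$$

*Proof.* We have $(y-x)/\gamma-w\in\nabla f(y)+\partial g(x)$. Smoothness and strong convexity give
$$F(x)+\frac{\|x-z\|^2}{2\gamma}\le F(z)+\frac{1-\gamma\mu}{2\gamma}\|y-z\|^2-\frac{1-\gamma L}{2\gamma}\|x-y\|^2-\langle w,x-z\rangle.$$
Since $w$ is centered, the last term has mean at most $\gamma\mathbb E\|w\|^2+\mathbb E\|x-y\|^2/(4\gamma)$. Also
$$\mathbb E\|w\|^2\le2\rho\,\mathbb E\|G(x)\|^2+8\rho L^2\,\mathbb E\|x-y\|^2.$$
The total coefficient of $\mathbb E\|x-y\|^2$ is negative because $8\rho(\gamma L)^2+\gamma L/2<1/4$. □

**Lemma 2.6** (steps without momentum). *Let $m$ be a positive integer with $m\ge800\rho(1+\log m)$, and let $\gamma=1/(10mL)$. Fix $z_0$ and let $z_k=\widetilde Tz_{k-1}$. Then:*

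(i) $\mathbb E\|z_m-x^*\|^2\le\|z_0-x^*\|^2$.

(ii) *If $z_0\in\operatorname{dom}g$, then $\mathbb EF(z_m)\le F(z_0)-2\gamma\rho\|G(z_0)\|^2$.*

*Proof.* For (i), take $z=x^*$ in Lemma 2.5 and use $\|G(x)\|^2\le2L(F(x)-F^*)$.

For (ii), put $\Gamma=\|G(z_0)\|$ and $\bar z=T_{1/L}z_0$. We need one intermediate result.

(a) $\mathbb E\|G(z_k)\|^2\le49\Gamma^2$ for $k\le m$.

By (a), the error term in Lemma 2.5 has mean at most $b=98\gamma\rho\Gamma^2$ at each step. We use the suffix averaging argument of [12]. Let $S_l$ be the average of $\mathbb EF(z_k)$ over $m-l<k\le m$. Summing Lemma 2.5 with $z=z_0+(\bar z-z_0)/20$ gives
$$S_m\le F(z_0)-\frac{\Gamma^2}{40L}+\frac{\Gamma^2}{80L}+b=F(z_0)-\frac{m\gamma\Gamma^2}{8}+b.$$
For $l<m$, summing over the last $l$ steps with $z=z_{m-l}$ gives $S_l\le\mathbb EF(z_{m-l})+b$. Equivalently, $S_l\le S_{l+1}+b/(l+1)$. Hence $\mathbb EF(z_m)=S_1\le S_m+b\log m$, and the choice of $m$ gives (ii).

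**Proof of (a).** The vector $G(z_0)+\nabla f(\bar z)-\nabla f(z_0)$ lies in $\partial F(\bar z)$ and has norm at most $2\Gamma$. Thus $\|T_\gamma\bar z-\bar z\|\le2\gamma\Gamma$.

Let $d_k=(\mathbb E\|z_k-\bar z\|^2)^{1/2}$, so $d_0=\Gamma/L$. If $d_k\le2\Gamma/L$, the Lipschitz bound on $G$ gives (a) at index $k$. Nonexpansiveness and $\mathbb Ew=0$ then give
$$d_{k+1}\le(d_k^2+49\rho\gamma^2\Gamma^2)^{1/2}+2\gamma\Gamma.$$
By induction, $d_k\le\Gamma/L+7\gamma\Gamma\sqrt{\rho k}+2\gamma\Gamma k\le2\Gamma/L$ for $k\le m$. □

## 3 Acceleration with signed momentum

When $\beta_k=-1$ we have $y_k=x_{k-2}$. A coefficient near $-1$ therefore lets SNAG return to a point it has just left. We use this to keep two separate sequences in the two most recent iterates.

### 3.1 Period three for smooth problems

**Theorem 3.1** (smooth acceleration). *Let $g=0$ and $\rho\ge1$. Put*
$$\gamma=\frac1{32\rho L},\qquad\alpha=\frac1{4\sqrt\kappa},\qquad\theta=\frac{\alpha}{4\rho},$$
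*and repeat the three coefficients*
$$\beta_1=-\alpha(1-\theta),\qquad\beta_2=\frac{1-\alpha}{\alpha},\qquad\beta_3=-\frac{1-\theta}{1-\alpha}.$$
*Then for all $k\ge0$,*
$$\mathbb EF(x_{3k})-F^*\le2\Big(1-\frac1{32\rho\sqrt\kappa}\Big)^k(F(x_0)-F^*).$$

*Proof.* Assume $x^*=0$ and $F^*=0$, and write $\tilde\nabla f=\nabla f+w$. Condition on the start of a period. Let $x$ be the latest iterate and $v$ the one before it. Put
$$h=\frac1{4\rho},\qquad\tau=\frac{\alpha-\theta}{1-\alpha}\le\frac1{3\sqrt\kappa},\qquad\hat v=(1-\theta)v+\theta x.$$
Substitution shows that the three query points and the three new iterates are
$$\begin{aligned}
y&=(1-\alpha)x+\alpha\hat v,&x'&=y-\gamma\tilde\nabla f(y),\\
u&=\hat v-(\gamma/\alpha)\tilde\nabla f(y),&v^+&=u-\gamma\tilde\nabla f(u),\\
r&=\bar r+\tau\gamma\tilde\nabla f(u),&x^+&=r-\gamma\tilde\nabla f(r),
\end{aligned}$$
where $\bar r=(1-h)x+hx'$. We use four intermediate results.

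(a) $\mathbb E[f(\bar r)+\frac\mu4\|u\|^2]\le(1-\frac\theta2)f(x)+(1-\theta)\frac\mu4\|v\|^2+\frac\gamma4\|\nabla f(x)\|^2$.

(b) $\frac\mu4\mathbb E\|v^+\|^2\le\frac\mu4\mathbb E\|u\|^2-\frac{\gamma}{4\kappa}\mathbb E\|\nabla f(u)\|^2$.

(c) $\mathbb Ef(r)\le\mathbb E[f(\bar r)+\frac\gamma4\|\nabla f(r)\|^2+\frac\gamma{4\kappa}\|\nabla f(u)\|^2]$.

(d) $\mathbb E[f(x^+)+\frac\gamma2\|\nabla f(x^+)\|^2]\le\mathbb E[f(r)-\frac\gamma4\|\nabla f(r)\|^2]$.

Define
$$\Phi(x,v)=f(x)+\tfrac\mu4\|v\|^2+\tfrac\gamma2\|\nabla f(x)\|^2.$$
Adding (a)–(d) gives $\mathbb E\Phi(x^+,v^+)\le(1-\theta/2)\Phi(x,v)$. Since $\Phi(x_0,x_0)\le2f(x_0)$, the theorem follows.

**Proof of (a).** We have $\alpha\hat v=\alpha y+(1-\alpha)(y-x)$. Convexity and smoothness therefore give
$$\alpha\langle\nabla f(y),\hat v\rangle\ge f(y)-(1-\alpha)f(x)+\frac{1-\alpha}{2L}\|\nabla f(y)-\nabla f(x)\|^2.$$
Consequently,
$$\begin{aligned}
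\mathbb E\Big[f(x')+\frac{\alpha^2}{2\gamma}\|u\|^2\Big]
&\underset{①}{\le}f(y)+\frac{\alpha^2}{2\gamma}\|\hat v\|^2-\alpha\langle\nabla f(y),\hat v\rangle+\frac{\gamma\rho}2\|\nabla f(y)\|^2\\
&\underset{②}{\le}(1-\alpha)f(x)+\frac{\alpha^2}{2\gamma}\|\hat v\|^2+\gamma\rho\|\nabla f(x)\|^2.
\end{aligned}$$
Step ① uses strong growth and $\mathbb Ef(x')\le f(y)$. Step ② uses the preceding display, $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$, and $\gamma\rho\le(1-\alpha)/(2L)$.

Multiply by $h$, noting that $h\alpha^2/(2\gamma)=\mu/4$, and add $(1-h)f(x)$. Convexity bounds $f(\bar r)$. Finally, $\frac\mu4\|\hat v\|^2\le(1-\theta)\frac\mu4\|v\|^2+\frac\theta2f(x)$.

**Proof of (b).** Expand the square and use $\langle\nabla f(u),u\rangle\ge\|\nabla f(u)\|^2/L$ and $\gamma\rho\le1/L$.

**Proof of (c).** Let $w$ be the noise at $u$. By convexity,
$$f(r)-f(\bar r)\le\tau\gamma\langle\nabla f(r),\nabla f(u)\rangle+\tau\gamma\langle\nabla f(r),w\rangle.$$
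The first term is at most $\frac\gamma4\|\nabla f(r)\|^2+\tau^2\gamma\|\nabla f(u)\|^2$. The point $r-\tau\gamma w$ is known before $w$ is drawn. So the second term has mean
$$\tau\gamma\,\mathbb E\langle\nabla f(r)-\nabla f(r-\tau\gamma w),w\rangle\le L\tau^2\gamma^2\rho\,\mathbb E\|\nabla f(u)\|^2.$$
Now use $\tau^2(1+1/32)\le1/(4\kappa)$.

**Proof of (d).** Conditionally on the past, smoothness and strong growth give
$$\mathbb Ef(x^+)\le f(r)-\tfrac{63}{64}\gamma\|\nabla f(r)\|^2,\qquad\mathbb E\|\nabla f(x^+)\|^2\le\big(\tfrac{33}{32}\big)^2\|\nabla f(r)\|^2.$$
Together these imply (d). □

### 3.2 A longer period for composite problems

**Theorem 3.2** (proximal acceleration). *Take $m$ and $\gamma$ as in Lemma 2.6, and put $\alpha=\sqrt{\gamma\mu}$. Repeat the $2m+1$ coefficients*
$$-\frac{\alpha}{1+\alpha},\quad\frac{1-\alpha}\alpha,\quad-1,\ \ldots,\ -1.$$
*Then for all $k\ge0$,*
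$$\mathbb EF(x_{(2m+1)k})-F^*\le2\Big(1-\frac1{\sqrt{10m\kappa}}\Big)^k(F(x_0)-F^*).$$
*With the smallest admissible $m$, relative accuracy $\varepsilon$ takes $O((\rho\log2\rho)^{3/2}\sqrt\kappa\log(2/\varepsilon))$ steps.*

*Proof.* Assume $x^*=0$ and $F^*=0$. Let $x,v$ be as in the previous proof, and put $\Phi(x,v)=F(x)+\frac\mu2\|v\|^2$.

The first step queries $y=(x+\alpha v)/(1+\alpha)$ and produces $x'$. The second queries $v'=x+(x'-x)/\alpha$. Steps $2,\dots,2m+1$ alternate between two chains of $m$ steps without momentum. One runs from $v'$ to a point $v^+$, and the other from $x'$ to a point $x^+$. The last two iterates are $v^+,x^+$, in that order.

Take $z=(1-\alpha)x$. Then $x'-z=\alpha v'$ and $y-z=\alpha(v+\alpha x)/(1+\alpha)$. By convexity of the squared norm and strong convexity of $F$,
$$\frac{1-\gamma\mu}{2\gamma}\|y-z\|^2\le\frac{\mu(1-\alpha)}2(\|v\|^2+\alpha\|x\|^2),\qquad F(z)\le(1-\alpha)\Big(F(x)-\frac{\mu\alpha}2\|x\|^2\Big).$$
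Lemma 2.5 gives
$$\mathbb E\Phi(x',v')\le(1-\alpha)\Phi(x,v)+2\gamma\rho\,\mathbb E\|G(x')\|^2.$$
Apply Lemma 2.6(i) to the chain from $v'$ and Lemma 2.6(ii) to the chain from $x'$. The error term cancels, so $\mathbb E\Phi(x^+,v^+)\le(1-\alpha)\Phi(x,v)$. Finally, $\Phi(x_0,x_0)\le2F(x_0)$. □

### 3.3 Discussion of interpolation

For finite sums of quadratics, interpolation alone is enough.

**Corollary 3.3.** *Let $g=0$, and let $f$ be the average of $n$ convex quadratics with a common minimizer. Each step uses the gradient of one of them, drawn uniformly and independently. In place of Assumption 2.3, simply set $\rho=n$ in the parameters of Theorem 3.1. Then*
$$\mathbb E\|x_{3k}-x^*\|^2\le2\Big(1-\frac1{32n\sqrt\kappa}\Big)^k\|x_0-x^*\|^2.$$

*Proof.* Let $x^*=0$, and let $H$ be the average of the Hessians $H_i$. Use the inner product $a^\top H^{-1}b$, as is customary for least squares (see [4]). In it, $\frac12x^\top x$ is $L$-smooth and $\mu$-strongly convex, with gradient $Hx$. Since $H_i\preceq nH$, we have $\mathbb E[H_iH^{-1}H_i]\preceq nH$. This is strong growth with $\rho=n$ in that inner product, so Theorem 3.1 applies. □

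## 4 Relaxing the momentum is not enough without a change of sign

**Theorem 4.1** (nonnegative schedules). *Fix $L,\gamma>0$, $\rho>2$ and $\eta\in(0,1/2)$. The following holds for all sufficiently small $\mu>0$. For every nonnegative schedule and every $N\le\kappa^{2/3-\eta}$, there are a problem with $g=0$, a starting point and noise satisfying Assumptions 2.1 and 2.3 such that*
$$\mathbb E\|x_N-x^*\|^2>\tfrac14\|x_0-x^*\|^2.$$

The schedule may depend on $\mu$ and $N$, and its entries need not be bounded. By Remark 2.4, every relaxed momentum sequence is covered.

Suppose that a schedule violates the conclusion at step $N$. Rescale so that $\gamma=1$. Decrease $L$, which shrinks the problem class, so that $L\le1/\rho$. The value of $\beta_1$ is irrelevant, so set it to zero. All minimizers are placed at $0$. Put
$$\Lambda=\log(1/\mu),\qquad A=\mu^{\eta-1},\qquad s_1=A/\Lambda^{12}.$$
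Constants $c,C>0$ and terms $o(1)$, as $\mu\to0$, are uniform in the schedule and in $N$.

### 4.1 Kicks and the choice of a window

A run is *kicked at $j$ with size $H$* if it starts from $x_{j-1}=0$ and a fixed $x_j$ of norm $H$. Let $V(j,k)$ be the supremum of $\mathbb E\|x_k\|^2$ over all admissible runs kicked at $j$ with size one, in all finite dimensions. It is finite, and size $H$ multiplies it by $H^2$. We have $V(k,k)=1$ and $V(0,N)\le1/4$.

Choose a shortest interval $[N_0,N']\subset[0,N]$ with $V(N_0,N')\le1/4$. It suffices to bound $N'$ from below, so rename it $N$. Write $V_j=V(j,N)$.

**Lemma 4.2** (branching). *Suppose a run kicked at $j$ with size $H$ has no noise at the steps in $\mathcal E\subset(j,N]$. Then*
$$H^2V_j\ge\sigma^2\sum_{k\in\mathcal E}\mathbb E\|\nabla f(y_k)\|^2\,V_k.$$

*Proof.* For each $k\in\mathcal E$, take a run that nearly attains $V_k$, and rescale it to have kick $Re$ with $\|e\|=1$. Add its objective to $f$ on a new orthogonal subspace. The iterates in that subspace stay at zero before step $k$.

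At step $k$, put $s=\sigma\|\nabla f(y_k)\|$, computed from the original run. Let the noise move the new component to $Re$ with probability $s^2/(R^2+s^2)$, and to $-(s^2/R)e$ otherwise. This noise is centered and has second moment $s^2$, which is the allowance the original run left unused. In the first case, continue that component with the chosen run. In the second case, continue it without noise.

The combined run is admissible. Component $k$ contributes nearly $V_k\,\mathbb E[R^2s^2/(R^2+s^2)]$ or more to $\mathbb E\|x_N\|^2$. Let $R\to\infty$. □

For $N_0<j<N$, minimality gives $V_j>1/4$ and $V(N_0,j)>1/4$. Since $\mathbb E\|x_j\|^2\le2\mathbb E\|y_j\|^2$, some run with a unit kick at $N_0$ has $\mathbb E\|y_j\|^2\ge1/8$. Remove its noise from step $j$ on. Lemma 4.2 then gives $1/4\ge\mu^2V_j/8$. Hence
$$\tfrac14<V_j\le2\mu^{-2}\qquad(N_0<j\le N).\tag{4.1}$$
Applying Lemma 4.2 again, every noiseless run with a unit kick at $j\ge N_0$ satisfies
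$$\|y_k\|\le3\mu^{-2}\qquad(j<k\le N).\tag{4.2}$$
In particular, $\beta_k\le3\mu^{-2}$ for $N_0<k\le N$.

Define
$$\pi(j,k)=\beta_{j+1}\cdots\beta_k,\qquad K(k,j)=\sum_{i=j}^k\pi(j,i),$$
with $\pi(j,j)=1$. Thus $K(k,j)$ is the effect on $x_k$ of a unit push at step $j$, when no other forces act. It is also the effect on $y_k$ if $k>j$, and it is nondecreasing in $k$. The *weights* of a window $[p,q]$ are the numbers $a_j=K(q,j)\ge1$ for $p\le j\le q$.

**Lemma 4.3** (a window with many large weights). *There is a window $I=[p,q]\subset(N_0,N]$ such that*
$$\sum_{j\in I}a_j\le A,\qquad\sum_{j\in I}\log(1+a_j/s_1)\ge c\Lambda^6.$$

*Proof.* Partition $(N_0,N]$ from left to right into maximal windows of total weight at most $A$. Let $Q$ be their number. Let $P(\lambda)$ be the value of $x_N$ for the scalar recursion $x_k=(1-\lambda)y_k$ with $x_{N_0-1}=0$ and $x_{N_0}=1$. Then $|P|\le1/2$ on $[\mu,L]$. We use the following facts.

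(a) $|P(z)|\le P(-|z|)$ for complex $z$.

(b) $2P(-1/A)\ge2^{Q/2}$.

(c) $\log(2P(-1/s_1))\le CQ\Lambda+\sum_I\sum_{j\in I}\log(1+a_j/s_1)$, summed over the windows.

Consider $\log|2P(1/A+z^2)|$ on the upper half-disc of radius $\sqrt{(\Lambda^{12}-1)/A}$. It is subharmonic and nonpositive on the diameter. By (a), it is at most $\log(2P(-1/s_1))$ on the arc. At $z=i\sqrt{2/A}$, the arc has harmonic measure
$$\frac4\pi\arctan\sqrt{\frac2{\Lambda^{12}-1}}\le2\Lambda^{-6}.$$
The maximum principle and (b) give $\log(2P(-1/s_1))\ge cQ\Lambda^6$. By (c), one window has the required property.

**Proof of (a)–(c).** For the recursion $x_k=(1+\lambda)y_k$ and $k\ge p$,
$$x_k=x_{p-1}+\beta_pK(k,p)(x_{p-1}-x_{p-2})+\lambda\sum_{j=p}^kK(k,j)y_j.$$
The same formula without the term $j=k$ gives $y_k$. Taking $p=N_0+1$ shows that $P(-\lambda)$ has nonnegative coefficients, which proves (a).

For $\lambda>0$ we have $0\le x_{k-1}\le y_k\le x_k$. If $\lambda=1/A$ and $[p,q]$ is not the last window, maximality gives $x_{q+1}\ge2x_{p-1}$. Using every second window proves (b).

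The bound on $\beta_p$ and the discrete Gronwall inequality give $x_q\le4\mu^{-3}x_{p-1}\prod_{j=p}^q(1+\lambda a_j)$. This proves (c). □

Fix this window. Put $R(j,k)=\prod_{l=j}^k(1-1/a_l)$. Since $a_j=1+\beta_{j+1}a_{j+1}$, for $j\le k$ in $I$ we have
$$\pi(j,k)=\frac{a_j}{a_k}R(j,k-1),\qquad K(k,j)=a_j(1-R(j,k)).\tag{4.3}$$
For $p-1\le j<k\le q$, let $K^\mu(k,j)$ be the effect on $y_k$ of a unit push at $j$ when the objective is $\mu\|x\|^2/2$. Then
$$K^\mu(k,j)=K(k,j)-\mu\sum_{j<l<k}K(k,l)K^\mu(l,j).\tag{4.4}$$
Induction on $k$, with $\mu A=\mu^\eta$, gives
$$(1-\mu^\eta)K(k,j)\le K^\mu(k,j)\le K(k,j).\tag{4.5}$$
For a sequence $r$, write $\mathcal Kr(k)=\sum_{j<k}K^\mu(k,j)r(j)$.

### 4.2 Noise limits the memory

The next construction is the Huber chain of [9], with an adjustable angle between its links. We call the links *walls*.

**Lemma 4.4** (walls). *Let $0<\epsilon\le1/\sqrt2$, let $H,\zeta_1,\dots,\zeta_m>0$, and let*
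$$p-1\le j\le t_1<\dots<t_m<t_{m+1}=q.$$
*There are a noiseless run kicked at $j$ with size $H$, and forces $u_i(k)\in[0,\zeta_i]$ vanishing for $k\le t_i$, with the following property. Put $r_0=H\mathbf 1_{\{j\}}$ and $r_i=(1-2\epsilon^2)r_{i-1}+\epsilon u_i$. If $t_i<k\le t_{i+1}$ and*
$$\epsilon\Big(\mathcal Kr_{i-1}(k)-\max_{j\le l\le t_i}\mathcal Kr_{i-1}(l)\Big)-\mathcal Ku_i(k)\ge\frac{4\zeta_i}L,\tag{4.6}$$
*then*
$$u_i(k)=\zeta_i,\qquad\|y_k\|\ge\zeta_i,\qquad\|\nabla f(y_k)\|^2\ge(1-\epsilon^2)(1-\mu^\eta)^2\zeta_i^2.$$

*Proof.* Take orthonormal $e_0,\dots,e_m$. Define unit vectors by $d_0=e_0$ and
$$\nu_i=\epsilon d_{i-1}-\sqrt{1-\epsilon^2}\,e_i,\qquad d_i=d_{i-1}-2\epsilon\nu_i.$$
Use the kick $He_0$ and the objective
$$f(x)=\frac\mu2\|x\|^2+\sum_{i=1}^m\varphi_i(\langle\nu_i,x\rangle-\ell_i),\qquad\varphi_i'(t)=\min\{\zeta_i,\tfrac L4\max(t,0)\}.$$
For $l<i$ we have $\langle\nu_l,\nu_i\rangle=-\epsilon^2(1-2\epsilon^2)^{i-l-1}$. The Gram matrix therefore has absolute row sums at most $2$, and $f$ is $(\mu+L/2)$-smooth.

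Put $u_i(k)=\varphi_i'(\langle\nu_i,y_k\rangle-\ell_i)$. Add the walls in order, choosing $\ell_i=\epsilon\max_{j\le l\le t_i}\mathcal Kr_{i-1}(l)\ge0$. The minimizer remains $0$. By induction, $r_i$ is the component along $d_i$ of the pushes from the kick and the first $i$ walls. Wall $i$ is inactive up to step $t_i$, so adding it does not change that part of the run.

For $k\le t_{i+1}$, the left side of (4.6) equals $\langle\nu_i,y_k\rangle-\ell_i$. This gives the first two conclusions. For the third, the $e_i$ coordinate of $\nabla f(y_k)$ is $\sqrt{1-\epsilon^2}(\mu\mathcal Ku_i(k)-\zeta_i)$, and $\mathcal Ku_i\le A\zeta_i$. □

**Lemma 4.5** (short memory). *Every interval in $I$ on which $a_j\ge\Lambda^5$ has at most $\Lambda^4$ elements.*

*Proof.* Suppose $J$ is such an interval with $\lceil\Lambda^4\rceil$ elements. Put $\delta_k=\pi(\min J,k)$. By (4.3), these numbers are positive and $\delta_k/\delta_j\le2A$ for all $j,k\in J$.

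Since $\sigma>1$, we can fix $\epsilon\in(0,1/2)$ with
$$\sigma^2(1-\epsilon)^5\ge(1+\epsilon)(1+3\epsilon).$$
Let $n_*=\lceil8/(\epsilon L)\rceil$. For a block $(t,t+n]\subset J$, write
$$D_l=\sum_{i=1}^l\delta_{t+i},\qquad M_l=\sum_{i=1}^l\delta_{t+i}^{-1}.$$
Call the block *good* if $n\ge n_*$ and, for some $S>0$,
$$M_l\le SD_l\quad(1\le l\le n),\qquad M_n\ge(1-\epsilon/n)SD_n.$$
In Lemma 4.4, call $\sum_{k\le t_i}r_{i-1}(k)/\delta_k$ the *momentum entering wall $i$*. We use three intermediate results.

(a) $J$ contains disjoint good blocks $B_1<\dots<B_m$, with $m\ge c\Lambda^3$ and each length at most $C\Lambda$.

(b) Put $\tau=2\mu A|J|^2$ and $K^\mu(j,j)=0$. For $j<k$ in $J$,
$$K^\mu(k,j)-K^\mu(k-1,j)\ge(1-\tau)\delta_k/\delta_j.$$

(c) Consider a run from Lemma 4.4 kicked in $J$, and a good block $B=(t_i,t_i+n]\subset(t_i,t_{i+1}]$. Suppose the momentum entering wall $i$ is at least $\omega>0$, and put $\theta=4\epsilon^2(1+3\epsilon)/n$. Then $\zeta_i$ can be chosen so that the momentum entering the next wall is at least $\omega\sqrt{1-\theta}$, and
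$$\sigma^2\sum_{k\in B}\delta_k^{-2}\|\nabla f(y_k)\|^2\ge(1+\epsilon)\theta\omega^2.$$

Let $\theta_i\ge c/\Lambda$ be the value of $\theta$ for $B_i$, and let $W_i=\min_{k\in B_i}\delta_k^2V_k$. Kick at any $j\in B_i$ with size $\delta_j$, so the momentum is one. Put a wall on each later block. Lemma 4.2 and (c) give
$$W_i\ge Z_i:=(1+\epsilon)\sum_{l>i}\theta_lW_l\prod_{i<r<l}(1-\theta_r).$$
Therefore
$$Z_{i-1}=(1+\epsilon)\theta_iW_i+(1-\theta_i)Z_i\ge(1+\epsilon\theta_i)Z_i.$$
Since $Z_{m-1}\ge\theta_mW_m$, we obtain $W_1/W_m\ge e^{c\Lambda^2}$. But (4.1) gives $W_1/W_m\le32A^2\mu^{-2}$, a contradiction.

**Proof of (a).** Split $J$ into intervals of length about $C\Lambda$. On each, take the least concave majorant of the points $(\sum_{i\le k}\delta_i,\sum_{i\le k}\delta_i^{-1})$. Its slopes are positive and decreasing, with total ratio at most $4A^2$.

An edge spanning at least $n_*$ steps is a good block. If there is none, group consecutive edges into pieces of between $n_*$ and $2n_*$ steps. For large $C$, some piece has last slope at least $1-\epsilon/(2n_*)$ times its first slope $S$. That piece is good.

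**Proof of (b).** The case $k=j+1$ is immediate. Otherwise, by (4.4), the difference equals
$$\pi(j,k)-\mu K^\mu(k-1,j)-\mu\sum_{j<l<k}\pi(l,k)K^\mu(l,j).$$
Here $K^\mu(l,j)\le\sum_{i=j}^l\delta_i/\delta_j$. So each of the at most $|J|$ subtracted terms is at most $2\mu A|J|\,\delta_k/\delta_j$.

**Proof of (c).** Put $X_l=\sqrt SD_l$ and $X=X_n$. Cauchy–Schwarz gives $l^2\le M_lD_l\le X_l^2$. Choose
$$\zeta=\zeta_i=\frac{2(1-\tau)\epsilon\omega}{\sqrt S\,(X+1+\epsilon)}.$$
By (b), $\mathcal Kr_{i-1}$ is nondecreasing on $J$. At $k=t_i+l$, the first term of (4.6) is at least
$$(1-\tau)\epsilon\omega D_l=\tfrac\zeta2X_l(X+1+\epsilon).$$
The second term satisfies
$$\mathcal Ku_i(k)\le\zeta\sum_{r=1}^l\delta_{t_i+r}M_r=\frac\zeta2\Big(l+\sum_{r=1}^l\delta_{t_i+r}(M_r+M_{r-1})\Big)\le\frac\zeta2(X_l+X_l^2).$$
Their difference is at least $\frac\zeta2X_l(X+\epsilon-X_l)$. By concavity in $X_l\in[1,X]$, this is at least $\zeta\epsilon X/2\ge4\zeta/L$. Thus (4.6) holds throughout $B$.

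Let $\xi=(1+3\epsilon)/n\le\epsilon$. For small $\mu$ we have $\tau\le\epsilon/n$, so goodness gives $\zeta M_n\ge2\epsilon\omega(1-\xi)$. The next momentum is at least
$$(1-2\epsilon^2)\omega+\epsilon\zeta M_n\ge(1-\theta/2)\omega\ge\omega\sqrt{1-\theta}.$$
Finally, $\sum_{k\in B}\delta_k^{-2}\ge M_n^2/n$. By Lemma 4.4, the left side of the inequality in (c) is at least $4\sigma^2(1-\epsilon)^5\epsilon^2\omega^2/n$. This suffices by the choice of $\epsilon$. □

### 4.3 Completing the lower bound

By Lemma 4.5, large weights occur only in short clusters. We now treat each cluster as one long gradient step.

*Proof of Theorem 4.1.* Define
$$\psi(b)=\int_0^{s_1}\log^+(b/s)\,s^{-1/3}ds=\begin{cases}\frac94b^{2/3},&b\le s_1,\\[2pt] s_1^{2/3}\big(\frac94+\frac32\log(b/s_1)\big),&b>s_1.\end{cases}$$
This function is increasing and concave. It satisfies $b\psi'(b)\le\frac23\psi(b)$ and $\psi(b)\ge s_1^{2/3}\log(1+b/s_1)$.

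For $l\ge1$, let $\mathcal P_l$ be the partition of $I$ into the maximal intervals on which $a_j\ge\Lambda^{20l}$ and the remaining singletons. The *mass* $b$ of a block is the sum of its weights. Let $\Psi_l=\sum_{\mathcal P_l}\psi(b)$.

The partitions get finer, so $\Psi_l$ is nondecreasing. By Lemma 4.5,
$$\Lambda^{-4}\sum_{j\in I}\psi(a_j)\le\Psi_l\le\sum_{j\in I}\psi(a_j).$$
Hence some $l\le(\log\Lambda)^2$ has $\Psi_{l+1}=(1+o(1))\Psi_l$. Put $h=\Lambda^{20l}$, $h'=\Lambda^{20}h=\mu^{-o(1)}$ and $\Psi=\Psi_{l+1}$. By Lemma 4.3,
$$\Psi\ge c\Lambda^2s_1^{2/3}.\tag{4.7}$$

From now on, blocks are those of $\mathcal P_{l+1}$. Inside each member of $\mathcal P_l$, call one block of largest mass *principal* and the others *minor*. We need two intermediate results.

(a) $\sum_{\rm minor}\psi(b)=o(\Psi)$.

(b) For $h'\le s\le s_1$,
$$\sum_{\rm principal}\log^+\frac bs\le\frac{2.01}{es}\sum_{\substack{\rm principal\\ b<s}}b+\sum_{\rm minor}\log\Big(1+\frac{3b}s\Big)+C\Lambda\sum_{\rm all}\min\Big(1,\frac b{\Lambda^{15}s}\Big)+C\Lambda.$$

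Integrate (b) over $[h',s_1]$ against $s^{-1/3}ds$. There are at most $N$ blocks, so by (a) the left side gives at least $(1-o(1))\Psi-CN\Lambda h'$. The four terms on the right give the following.

- The first gives at most $\frac{6.03}e\sum_{b<s_1}b^{2/3}\le0.99\Psi$.
- The second gives at most $C\sum_{\rm minor}\psi(b)=o(\Psi)$.
- The third gives at most $C\Lambda^{-9}\sum b^{2/3}\le C\Psi/\Lambda$, because $b\le\Lambda^{12}s_1$.
- The fourth gives at most $C\Lambda s_1^{2/3}=o(\Psi)$, by (4.7).

It follows that $N\ge c\Psi/(\Lambda h')\ge\mu^{-2(1-\eta)/3+o(1)}$. For small $\mu$, this contradicts $N\le\kappa^{2/3-\eta}$.

**Proof of (a).** If $b_1\ge b_2\ge\cdots$, concavity gives
$$\psi\Big(\sum_ib_i\Big)\le\psi(b_1)+\sum_{i\ge2}b_i\psi'(b_i)\le\psi(b_1)+\frac23\sum_{i\ge2}\psi(b_i).$$
Thus $\sum_{\rm minor}\psi(b)\le3(\Psi_{l+1}-\Psi_l)$.

**Proof of (b).** List the principal blocks of mass at least $s$ in order. Let $b_i$ be their masses, and let $c_i$ be the total weight strictly between the $i$th and the next. Cut the list wherever $b_i+c_i+b_{i+1}>\Lambda^{15}s$. The number of pieces is at most
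$$1+2\sum_{\rm all}\min\big(1,b/(\Lambda^{15}s)\big).$$

For one piece $B_1<\dots<B_m$, apply Lemma 4.4 with $\epsilon=1/\sqrt2$, $H=1$ and $j=t_1=\min B_1-1$. Take $\zeta_1=\mu$ and, for $i<m$,
$$t_{i+1}=\max B_i,\qquad\zeta_{i+1}=\frac{\zeta_ib_i}{\max(2.01c_i,s)}.$$
Here $r_i=u_i/\sqrt2$ for $i\ge1$. We show by induction that (4.6) holds for wall $i$ throughout $B_i$. For $i=1$, its left side is at least $(1-\mu^\eta)/\sqrt2-\mu^\eta$, which suffices.

Assume it holds for $i$. Let $t=t_{i+1}$, $k\in B_{i+1}$ and $\phi=1-R(t+1,k)$. The two blocks lie in different members of $\mathcal P_l$, so some weight between them is below $h$. Hence $\phi\ge1/h$. Within either block, $1-R\le\Lambda^4/h'$ by Lemma 4.5.

For $j\in B_i$, (4.3) gives $K(k,j)-K(t,j)=a_jR(j,t)\phi$. The total weight in $(t_i,k]$ is at most $2\Lambda^{15}s$. Using (4.5), we get
$$\begin{aligned}
\mathcal Ku_i(k)-\max_{k'\le t}\mathcal Ku_i(k')&\ge\zeta_i\big(\phi b_i(1-\Lambda^4/h')-2\mu^\eta\Lambda^{15}s\big)=(1-o(1))\phi\zeta_ib_i,\\
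\mathcal Ku_{i+1}(k)&\le\zeta_{i+1}\big(\phi c_i+b_{i+1}\Lambda^4/h'\big)\le\phi\zeta_{i+1}(c_i+s/\Lambda).
\end{aligned}$$
So the left side of (4.6) for wall $i+1$ is at least
$$\phi\zeta_{i+1}\Big[\big(\tfrac12-o(1)\big)\max(2.01c_i,s)-c_i-s/\Lambda\Big]\ge c\,\phi s\,\zeta_{i+1}\ge c\Lambda^{20}\zeta_{i+1}.$$
This completes the induction.

Lemma 4.4 and (4.2) now give $\zeta_m\le3\mu^{-2}$. Taking logarithms and using $b_m\le A$,
$$\sum_{i\le m}\log(b_i/s)\le C\Lambda+\sum_{i<m}\log^+(2.01c_i/s).$$
Each gap consists of minor blocks and of principal blocks with mass below $s$. Bound its term by
$$\log^+\Big(u+\sum_rv_r\Big)\le u/e+\sum_r\log(1+v_r)\qquad(u,v_r\ge0),$$
where $u$ collects the principal blocks. Summing over the pieces proves (b). □

### 4.4 The shortest period

**Corollary 4.6.** *Fix $L,\gamma,C_0>0$ and $\rho>2$. Suppose a schedule guarantees*
$$\mathbb E\|x_k-x^*\|^2\le\kappa^{C_0}(1-r)^k\|x_0-x^*\|^2$$
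*for all $k$ and all admissible problems with $g=0$, where $r\in(0,1)$. If the schedule is nonnegative, or has period at most two, then $r\le\kappa^{-2/3+o(1)}$ as $\mu\to0$.*

*Proof.* For nonnegative schedules, apply Theorem 4.1. Otherwise the period is at most two and some coefficient is negative. Put $b=\beta_1\beta_2$ and $d=(1+\beta_1)(1+\beta_2)$.

On a quadratic coordinate of curvature $\lambda$, put $t=1-\gamma\lambda$. The two-step iteration matrix has eigenvalues $tz$, where $z$ is a root of
$$\chi(z)=(z-1)(z-b)+d(1-t)z.$$
Noise at two consecutive steps, paid for by the gradient in another coordinate, excites its whole state space. So the spectral radius is at most $1-r$ for every $\lambda\in[\mu,L]$. Applying this at one fixed $t\in(0,1)$ shows that $b$ and $d$ are bounded independently of $\mu$.

Now take $\lambda=\mu$. If $b\le0$, then $\chi(1-|d|\gamma\mu)\le0$. If both coefficients are negative, then $d\le(1-\sqrt b)^2$, and either $\sqrt b\ge t$ or $\chi(t)\le0$. In each case some root has modulus at least $1-O(\mu)$. Hence $r=O(\mu)$. □

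**Remark 4.7** (scope). By [2], Theorem 4.1 fails for $\rho<2$. We do not treat $\rho=2$. The lower bound assumes a step size independent of $\mu$ and a schedule fixed in advance. Its noise depends on the past, and is not claimed to come from sampling convex losses. We do not claim that the exponent $2/3$, or the dependence on $\rho$ in Theorem 3.2, is optimal.

## References

[1] *Linear Convergence of Stochastic Nesterov's Accelerated Proximal Gradient method under Interpolation Hypothesis, Truth or Just a Dream?*, unsigned draft, University of British Columbia Okanagan, July 2025.

[2] K. Gupta, J. W. Siegel and S. Wojtowytsch, *Nesterov acceleration despite very noisy gradients*, NeurIPS, 2024. arXiv:2302.05515.

[3] S. Vaswani, F. Bach and M. Schmidt, *Fast and faster convergence of SGD for over-parameterized models and an accelerated perceptron*, AISTATS, 2019.

[4] C. Liu and M. Belkin, *Accelerating SGD with momentum for over-parameterized learning*, ICLR, 2020. arXiv:1810.13395.

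[5] R. Kidambi, P. Netrapalli, P. Jain and S. M. Kakade, *On the insufficiency of existing momentum schemes for stochastic optimization*, ICLR, 2018.

[6] M. Assran and M. Rabbat, *On the convergence of Nesterov's accelerated gradient method in stochastic settings*, ICML, 2020. arXiv:2002.12414.

[7] Z. Allen-Zhu, *Katyusha: the first direct acceleration of stochastic gradient methods*, STOC, 2017.

[8] J. Ma and Y. Chen, *A lower bound for stepsize-based acceleration of gradient descent*, arXiv:2608.10418, 2026.

[9] M. Jung, H. Cho and C. Yun, *Stronger lower bounds for (non-)anytime acceleration of gradient descent*, arXiv:2609.04032, 2026.

[10] K. Liu and Y. Ye, *Silver rate is (almost) optimal for gradient descent: the strongly convex case*, arXiv:2609.26873, 2026.

[11] J. Ma and J. Zhang, *A lower bound for the heavy-ball method on smooth convex functions*, arXiv:2609.08656, 2026.

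[12] O. Shamir and T. Zhang, *Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes*, ICML, 2013.
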